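\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lee}{\leq_{\mathrm{e}}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{problem}{\textbf{Problem}}

\begin{document}

\title{\LARGE \textbf{A Short Proof of Dissipativity and Mesh Stability in the
Hierarchical Design of Epidemic Spreading Networks}}
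\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welikala, Lin and Antsaklis redesign the inter-group contacts of an uncertain
susceptible-infected-susceptible (SIS) network by solving linear matrix
inequalities (LMIs) at the node, group and network levels. Their main theorem
states that the resulting network is stable, dissipative and scalable mesh
stable, and meets prescribed limits on the change of topology. We give a short,
self-contained proof, based on three quadratic identities and one scalar
differential inequality. It invokes neither an interconnection synthesis
theorem nor a small-gain theorem. As in the original, infection inputs are
nonnegative and the input blocks of the group supply rates are diagonal. One
correction is unavoidable: the printed node LMI accepts invalid dissipativity
certificates, and with it the theorem is false. We replace it by an LMI that
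accepts exactly the valid ones. The proof shows that mesh stability, as defined
there for a given network, does not need the mesh constraint of the design.
That constraint yields an explicit bound not involving the number of groups
when the cross blocks of the group supply rates are symmetric positive
semidefinite. An example shows that this sign condition cannot be dropped.
\end{abstract}

\noindent
\textbf{Index Terms}---\textbf{Dissipativity, Epidemic Networks, Linear Matrix
Inequalities, Mesh Stability.}

\section{Introduction}

Limiting contact between communities is a basic way to contain an epidemic, and
deciding which contacts to limit is a network design problem
\cite{Nowzari2016}. Populations are organized in layers, so it is natural to
certify small units first and then combine their certificates. Dissipativity
\cite{Willems1972} suits this purpose because a weighted sum of storage
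functions is again a storage function \cite{Arcak2016}.

She and Hale \cite{SheHale2024} used this principle to analyze compositions of
SIS networks. Welikala, Lin and Antsaklis \cite{WLA2025} added uncertain
recovery rates and disturbances, and turned the analysis into a three-level
design procedure. Their main result \cite[Th.~1]{WLA2025} guarantees stability,
dissipativity and scalable mesh stability (SMS) of the designed network. A later
hierarchical design \cite{Welikala2026} treats discrete-time linear subsystems
and quotes the same type of synthesis LMI. We know of no proof of the main
result of \cite{WLA2025} other than the original.

That proof has four \underline{S}tages:
(S1) a case analysis of the dissipation inequality of a node;
(S2) two applications of a general synthesis result imported from
\cite{Welikala2023};
(S3) a chain of Schur complements, a congruence and a matrix bound for the
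topology constraints; and
(S4) an input-to-state stability (ISS) estimate for each group, followed by a
small-gain theorem imported from \cite{Mirabilio2022}.
Here each of S1--S3 becomes one identity, and S4 becomes one scalar inequality.

The tools are classical. The identity for S2 is the Schur complement argument
of \cite{Welikala2023}, written as a completion of squares. For S1 we discard
the cubic SIS term, as in the supply rate of \cite{SheHale2024}, and use the
description of copositive forms in two variables \cite{Diananda1962}. For S4 we
take the maximum of local Lyapunov functions. This device comes from
\cite{Jiang1996,Dashkovskiy2010}, and size-independent bounds from local
Lyapunov functions appear in \cite{Besselink2018,Silva2025}. All the facts that
we need are proved below.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove \cite[Th.~1]{WLA2025}, under its standing assumptions, for every
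choice of valid node certificates. Validity is what the original proof uses,
but the printed node LMI does not ensure it. We give an exact replacement, and
a counterexample to the theorem with the printed LMI.
\item We show that, for a given network, stability and SMS follow from the
network dissipation inequality alone.
\item When the cross blocks of the group supply rates are symmetric positive
semidefinite, we obtain an SMS bound whose constants depend only on group data
and the margin in the mesh constraint. Without this condition, we show that no
such bound need exist.
\end{enumerate}

Section \ref{Sec:Prelim} fixes the definitions, and Section \ref{Sec:Tools}
proves the replacements for S1--S4. Section \ref{Sec:Form} describes the model
and the design problem. The theorem is proved in Section \ref{Sec:Sol}. Section
\ref{Sec:Ex} contains the two counterexamples, and Section \ref{Sec:Conc}
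concludes.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Notations}
Let $\N_N\triangleq\{1,\ldots,N\}$. We write $|\cdot|$ for the Euclidean or
spectral norm, and $\|w\|_\infty\triangleq\sup_t|w(t)|$. Between symmetric
matrices, $<$ and $\leq$ refer to definiteness, while $\lee$ compares entries.
The extreme eigenvalues of a symmetric $A$ are $\lmin(A)$ and $\lmax(A)$. We put
$\mathcal{H}(A)\triangleq A+A^\T$, and $\star$ marks a block determined by
symmetry. Differential inequalities hold for almost every $t\geq t_0$.

\subsection{Dissipativity and Mesh Stability}
A symmetric block matrix $X=[X^{kl}]_{k,l\in\N_2}$ defines the supply rate
$$
S_X(u,x)\triangleq u^\T X^{11}u+2x^\T X^{21}u+x^\T X^{22}x .
$$

\begin{definition}
A system with input $u$ and state $x$ is \emph{$X$-dissipative} with a positive
definite storage function $V$ if $\dot V\leq S_X(u,x)$ for all admissible
states, inputs and parameter values.
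\end{definition}

\begin{definition}\label{Def:SMS}
A network with subsystem states $x_i$ and disturbances $w_i$, $i\in\N_N$, is
\emph{SMS} if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal{K}_\infty$
such that every admissible trajectory satisfies
$$
\max_i|x_i(t)|\leq\beta\big(\max_i|x_i(t_0)|,t-t_0\big)
+\sigma\big(\max_i\|w_i\|_\infty\big).
$$
A family of networks is \emph{uniformly SMS} if one pair $(\beta,\sigma)$ serves
all its members.
\end{definition}

The first notion is that of \cite[Def.~4]{WLA2025}, except that the bound is
required there only when the subsystems are ISS. We will not need that premise.
The second notion expresses independence of the network size.

\section{Networked System Design Considerations}\label{Sec:Tools}

\subsection{Composing Dissipativity Certificates}
For supply matrices $Z,X$ and a square matrix $M$, let $\Phi(Z,M,X)$ denote
$$
\bm{Z^{11}&\0&Z^{11}M&Z^{11}\\
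\star&-X^{22}&-X^{22}&\0\\
\star&\star&-\mathcal{H}(Z^{21}M)-Z^{22}&X^{21}-Z^{21}\\
\star&\star&\star&X^{11}} .
$$

\begin{proposition}\label{Pr:Comp}
We have $\Phi(Z,M,X)>0$ if and only if $Z^{11}>0$, $X^{22}<0$ and
\begin{equation}\label{Eq:Comp}
S_Z(Mx+w,x)<S_X(w,x),\quad\forall(x,w)\neq\0 .
\end{equation}
\end{proposition}
\begin{proof}
Put $u\triangleq Mx+w$. At the stacked vector $(y,z,x,w)$, the quadratic form of
$\Phi$ equals
\begin{align*}
&y^\T Z^{11}(y+2u)-z^\T X^{22}(z+2x)\\
&\quad-2x^\T Z^{21}u-x^\T Z^{22}x+2x^\T X^{21}w+w^\T X^{11}w\\
&=(y+u)^\T Z^{11}(y+u)-(z+x)^\T X^{22}(z+x)\\
&\quad+S_X(w,x)-S_Z(u,x).
\end{align*}
The variables $y+u$, $z+x$ and $(x,w)$ can be chosen independently, which gives
the claim.
\end{proof}

\subsection{Constraints on the Interconnection Matrix}
Given $\bar M$, $\delta_2\geq0$ and any square matrix $Y$, define
$$
\Theta(D,L)\triangleq
\bm{\I&Y^\T&\0\\ \star&DY^\T+YD&L-D\bar M\\
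\star&\star&\delta_2^2\bar M^\T\bar M}.
$$

\begin{proposition}\label{Pr:Norm}
If $D>0$ and $\Theta(D,DM)\geq0$, then $|M-\bar M|\leq\delta_2|\bar M|$.
\end{proposition}
\begin{proof}
For any $z$, put $e\triangleq(M-\bar M)z$ and evaluate the quadratic form of
$\Theta$ at $(e,-D^{-1}e,z)$. The terms containing $Y$ cancel, and what remains
is $\delta_2^2|\bar Mz|^2-|e|^2\geq0$.
\end{proof}

\subsection{Scalable Mesh Stability}
Given $P_i>0$, $q_i>0$ and $r_i\geq0$, define
\begin{equation}\label{Eq:Const}
\kappa_i\triangleq\frac{\lmax(P_i)}{\lmin(P_i)},\quad
\mu_i\triangleq\frac{q_i}{\lmax(P_i)},\quad
\ell_i\triangleq\sqrt{\frac{\kappa_ir_i}{q_i}},
\end{equation}
and let $\kappa\triangleq\max_i\kappa_i$, $\mu\triangleq\min_i\mu_i$ and
$\ell\triangleq\max_i\ell_i$.

\begin{proposition}\label{Pr:Max}
Let $x_1,\ldots,x_N$ be locally absolutely continuous, and suppose that for some
constants $m_i,d\geq0$,
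$$
\tfrac{d}{dt}\tfrac12x_i^\T P_ix_i\leq
r_i\big(m_i\max_j|x_j|+d\big)^2-q_i|x_i|^2,\quad i\in\N_N .
$$
If $\rho\triangleq\max_i\ell_im_i<1$, then
\begin{equation}\label{Eq:Max}
\begin{aligned}
\max_i|x_i(t)|\leq{}&\sqrt\kappa\,e^{-\mu(1-\rho)(t-t_0)}\max_i|x_i(t_0)|\\
&+\ell d/(1-\rho).
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Put $W_i\triangleq x_i^\T P_ix_i/\lmin(P_i)$, $W\triangleq\max_iW_i$ and
$h\triangleq\ell d/(1-\rho)$. Then $|x_i|^2\leq W_i\leq\kappa_i|x_i|^2$. The
hypothesis and the convexity of the square give
\begin{align*}
\dot W_i&\leq2\mu_i\big[(\rho\sqrt W+(1-\rho)h)^2-W_i\big]\\
&\leq2\mu_i\big[\rho W+(1-\rho)h^2-W_i\big].
\end{align*}
The function $U\triangleq\max\{W_1-h^2,\ldots,W_N-h^2,0\}$ is locally absolutely
continuous. At almost every time, it and all its entries are differentiable,
and its derivative is that of any maximizing entry (their difference has a
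minimum there). If this entry is $0$, then $\dot U=U=0$. Otherwise $W_i=W$ for
some $i$, and $\dot U\leq-2\mu_i(1-\rho)U$. In both cases
$\dot U\leq-2\mu(1-\rho)U$, so
$$
W(t)\leq h^2+e^{-2\mu(1-\rho)(t-t_0)}W(t_0).
$$
Taking square roots gives \eqref{Eq:Max}.
\end{proof}

\subsection{Dissipativity of a Generic Node}
Consider the scalar system
\begin{equation}\label{Eq:Node}
\dot x=-\gamma(t)x+(1-x)u,\quad x\in[0,1],\ u\geq0,
\end{equation}
where $|\gamma(t)-\bar\gamma|\leq\delta$ and $g\triangleq\bar\gamma-\delta>0$.

\begin{proposition}\label{Pr:Node}
Let $p>0$ and $X=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$. The
system \eqref{Eq:Node} is $X$-dissipative with storage $\frac12px^2$ if and only
if, for some $\theta\geq0$,
\begin{equation}\label{Eq:NodeLMI}
K\triangleq\bm{a&b-\frac p2-\theta\\ \star&c+pg}\geq0 .
\end{equation}
\end{proposition}
\begin{proof}
Sufficiency follows from the identity
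$$
S_X(u,x)-px\dot x=S_K(u,x)+2\theta ux+p(\gamma-g)x^2+pux^2,
$$
in which every term on the right is nonnegative.

For necessity, take $\gamma=g$ and $u,x\geq0$. Write the dissipation inequality
at $(\epsilon u,\epsilon x)$, divide by $\epsilon^2$ and let
$\epsilon\downarrow0$. This gives $au^2+(2b-p)ux+(c+pg)x^2\geq0$, and in
particular $a\geq0$ and $c+pg\geq0$. If $2b\geq p$, take $\theta=b-p/2$.
Otherwise the form is also nonnegative when $ux<0$, hence everywhere, and we
take $\theta=0$.
\end{proof}

\begin{remark}\label{Rm:Printed}
In place of \eqref{Eq:NodeLMI}, \cite[Lm.~1]{WLA2025} requires
\begin{equation}\label{Eq:Printed}
p>0,\quad a>0,\quad b\leq0,\quad\bm{a&b\\b&c+pg}\geq0 .
\end{equation}
This is not sufficient: any $a>0$, $b\leq0$ and $c$ pass it once $p$ is large.
The slip is in the proof of \cite[Prop.~7]{WLA2025}, where $(2b-p+px)^2$ is
bounded by its value at $x=1$, although for $b\leq0$ it is largest at $x=0$. The
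other branch of that proposition, $2b\geq p$, is correct and is the case
$\theta=b-p/2$ of \eqref{Eq:NodeLMI}.
\end{remark}

\section{Problem Formulation}\label{Sec:Form}

\subsection{Spreading Network Model}
The model of \cite{WLA2025} has $N$ groups, the $i$th of which contains $N_i$
nodes. Node $k$ of group $i$ obeys \eqref{Eq:Node} with state $x_{i,k}$, input
$u_{i,k}$ and recovery data $\bar\gamma_{i,k}>\delta_{i,k}\geq0$. Stacking the
nodes into groups, and the groups into a network, the couplings read
\begin{equation}\label{Eq:Coupling}
u_i=M_{ii}x_i+v_i,\qquad v=\tilde Mx+w .
\end{equation}
The intra-group matrices $M_{ii}$ are fixed and entrywise nonnegative. The
inter-group matrix $\tilde M=[\tilde M_{ij}]_{i,j\in\N_N}$ has zero diagonal
blocks.

The recovery rates and the disturbance $w$ are measurable and bounded. A
trajectory is admissible if all $x_{i,k}\in[0,1]$ and all $u_{i,k}\geq0$, as
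\eqref{Eq:Node} requires. When $\tilde M$ and $w$ are entrywise nonnegative,
every solution starting in the unit cube is admissible, because the vector
field does not point outward on any face.

\subsection{Spreading Network Control Problem}
\begin{problem}\label{Prob}
Given an entrywise nonnegative nominal inter-group matrix $\bar M$ and
$\delta_2,\delta_l,\delta_u\in[0,1]$, find $\tilde M$ close to $\bar M$ with
\begin{equation}\label{Eq:Hard}
\begin{gathered}
|\tilde M-\bar M|\leq\delta_2|\bar M|,\\
-\delta_l\bar M\lee\tilde M-\bar M\lee\delta_u\bar M,
\end{gathered}
\end{equation}
such that $x=\0$ is stable and the network is SMS and $\fX$-dissipative from $w$
to $x$, for an optimized supply matrix $\fX$.
\end{problem}

\section{Dissipativity-Based Solution}\label{Sec:Sol}

\subsection{Hierarchical Dissipativity Analysis and Design}
The design of \cite{WLA2025}, with the node LMI corrected, has three levels.

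\emph{Nodes.} For each node, choose $X_{i,k}$ and $\bar p_{i,k}>0$ satisfying
\eqref{Eq:NodeLMI} with $X=X_{i,k}$, $p=\bar p_{i,k}$ and some $\theta\geq0$. By
Prop.~\ref{Pr:Node}, this is equivalent to the dissipativity property that
\cite{WLA2025} takes from its Lm.~1, so no valid certificate is excluded.

\emph{Groups.} For each group, choose weights $p_{i,k}>0$ and a supply matrix
$\X_i$ such that
\begin{equation}\label{Eq:Group}
\Phi(Z_i,M_{ii},\X_i)>0,\quad
Z_i^{lm}\triangleq\diag([p_{i,k}X_{i,k}^{lm}]_{k}).
\end{equation}
The block $\X_i^{11}$ is taken diagonal, as required in the proof of
\cite[Th.~1]{WLA2025}. It is positive definite by \eqref{Eq:Group}. Put
$P_i\triangleq\diag([p_{i,k}\bar p_{i,k}]_k)$, and choose symmetric $Q_i,R_i$
with
\begin{equation}\label{Eq:QR}
\X_i^{22}+\X_i^{21}\leq-Q_i<0,\qquad\X_i^{11}+\X_i^{12}\leq R_i .
\end{equation}
Define $\kappa_i,\mu_i,\ell_i$ by \eqref{Eq:Const} with
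$q_i\triangleq\lmin(Q_i)$ and $r_i\triangleq\lmax(R_i)\geq0$. Thus $\ell_i$ is
the constant $\tilde\lambda_{i1}$ of \cite{WLA2025}.

\emph{Network.} The variables are weights $p_i>0$, a supply matrix $\fX$, and a
matrix $L=[L^{ij}]$ with the sparsity required of $\tilde M$. Put
$Z^{lm}\triangleq\diag([p_i\X_i^{lm}]_i)$, $D\triangleq Z^{11}$ and
$\tilde M\triangleq D^{-1}L$. For a norm $\|\cdot\|$, a convex $\bar J$ and
$Y=\I$, solve
\begin{subequations}\label{Eq:Net}
\begin{align}
\min\ \ &\|L-D\bar M\|+\bar J(\fX)\label{Eq:NetCost}\\
\mbox{Sub. to: }&\Phi(Z,\tilde M,\fX)>0,\label{Eq:NetPhi}\\
&\ell_i\textstyle\sum_j|(\X_i^{11})^{-1}L^{ij}|<p_i,\quad i\in\N_N,
\label{Eq:NetMesh}\\
&\Theta(D,L)\geq0,\label{Eq:NetNorm}\\
&-\delta_lD\bar M\lee L-D\bar M\lee\delta_uD\bar M.\label{Eq:NetBox}
\end{align}
\end{subequations}
Since $Z^{11}\tilde M=L$ and
$Z^{21}\tilde M=\diag([\X_i^{21}(\X_i^{11})^{-1}]_i)L$, the matrix in
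\eqref{Eq:NetPhi} is affine in the variables. Hence \eqref{Eq:Net} is convex,
and it is the program of \cite[Th.~1]{WLA2025}.

\begin{theorem}\label{Th:Main}
Let the node and group data be chosen as above. For every feasible point of
\eqref{Eq:Net}, and in particular for every minimizer:
\begin{enumerate}
\item $\tilde M$ is entrywise nonnegative and satisfies \eqref{Eq:Hard};
\item the network is $\fX$-dissipative from $w$ to $x$;
\item the network is SMS, and for $w=\0$ the state $x=\0$ is exponentially
stable on the whole unit cube;
\item if also every $\X_i^{12}$ is symmetric positive semidefinite, then
$\rho\triangleq\max_i\ell_i\sum_j|\tilde M_{ij}|<1$, and every admissible
trajectory satisfies \eqref{Eq:Max} with $d=\max_i\|w_i\|_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Prop.~\ref{Pr:Norm} and \eqref{Eq:NetNorm} give the norm bound. As $D$ is
positive and diagonal, dividing the rows of \eqref{Eq:NetBox} by its entries
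gives the entrywise bounds. These imply
$\0\lee(1-\delta_l)\bar M\lee\tilde M$.

2) Put $V_i\triangleq\frac12x_i^\T P_ix_i$ and $V\triangleq\sum_ip_iV_i$. Sum
the node inequalities of Prop.~\ref{Pr:Node} with weights $p_{i,k}$, and then
sum the results with weights $p_i$. Using \eqref{Eq:Coupling} and
\eqref{Eq:Comp} after each summation,
\begin{align}
\dot V_i&\leq S_{Z_i}(M_{ii}x_i+v_i,x_i)\leq S_{\X_i}(v_i,x_i),\label{Eq:Vi}\\
\dot V&\leq S_Z(\tilde Mx+w,x)\leq S_{\fX}(w,x).\label{Eq:V}
\end{align}

3) By Prop.~\ref{Pr:Comp}, $q\triangleq\frac12\lmin(-\fX^{22})>0$. With
$r\triangleq|\fX^{11}|+|\fX^{21}|^2/q$, Young's inequality turns \eqref{Eq:V}
into $\dot V\leq r|w|^2-q|x|^2$. Apply Prop.~\ref{Pr:Max} to the single block
$x$, with $m_1=0$ and $d=\|w\|_\infty$. It gives constants $c_1,c_2,c_3>0$ with
$$
|x(t)|\leq c_1e^{-c_2(t-t_0)}|x(t_0)|+c_3\|w\|_\infty .
$$
For $w=\0$ this is exponential stability. It also gives SMS, because
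$\max_i|x_i|\leq|x|\leq\sqrt N\max_i|x_i|$, and likewise for $w$.

4) Adding $(v_i-x_i)^\T\X_i^{12}(v_i-x_i)\geq0$ to the right side of
\eqref{Eq:Vi} cancels the cross term. Then \eqref{Eq:QR} gives
$\dot V_i\leq r_i|v_i|^2-q_i|x_i|^2$. With
$m_i\triangleq\sum_j|\tilde M_{ij}|$ we have $|v_i|\leq m_i\max_j|x_j|+d$.
Since $\tilde M_{ij}=(p_i\X_i^{11})^{-1}L^{ij}$, constraint \eqref{Eq:NetMesh}
says that $\ell_im_i<1$. Prop.~\ref{Pr:Max} now applies to the blocks $x_i$.
\end{proof}

Parts 1--3 are the conclusions of \cite[Th.~1]{WLA2025}. Their proof uses
neither \eqref{Eq:QR} nor \eqref{Eq:NetMesh}. Part 4 makes a family of designs
uniformly SMS whenever its sign condition holds and $\kappa$, $\ell$, $1/\mu$
and $1/(1-\rho)$ are bounded over the family.

\begin{remark}
As in \cite{WLA2025}, optimality means that \eqref{Eq:NetCost} is minimized. Its
first term is a surrogate for the distance to $\bar M$. Indeed
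$L-D\bar M=D(\tilde M-\bar M)$, so for a submultiplicative norm,
$$
\frac{\|L-D\bar M\|}{\|D\|}\leq\|\tilde M-\bar M\|\leq\|D^{-1}\|\,\|L-D\bar M\|.
$$
Exact minimality of $\|\tilde M-\bar M\|$ is not asserted.
\end{remark}

\begin{remark}
The sign condition of part 4 is used tacitly in the proof of
\cite[Prop.~6]{WLA2025}. It holds for the choice $\X_i^{12}=\frac12\I$ made in
the simulations there. For an arbitrary $\X_i^{12}$, the proof of part 4 still
works if $\ell_i$ and $\mu_i$ are computed from any $r_i,q_i>0$ with
$\X_i\leq\diag(r_i\I,-q_i\I)$. Such a pair exists by the argument in part 3,
since $\X_i^{22}<0$.
\end{remark}

\subsection{Overall Spreading Network Control Solution}
The complete procedure \cite[Alg.~1]{WLA2025} adds auxiliary constraints at the
node and group levels to help later levels remain feasible. Its guarantee
\cite[Th.~2]{WLA2025} follows at once.

\begin{corollary}
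Suppose that this procedure is run with \eqref{Eq:NodeLMI} as the node LMI and
with diagonal $\X_i^{11}$, and that all its problems are feasible. Then its
output has the properties listed in Th.~\ref{Th:Main}.
\end{corollary}
\begin{proof}
The auxiliary constraints only restrict the choice of node and group data, and
Th.~\ref{Th:Main} holds for every choice.
\end{proof}

\section{Counterexamples}\label{Sec:Ex}

In both examples each group is a single node, $M_{ii}=0$, $p_{i,1}=1$, and the
feasible point has $L=D\bar M$ with $D\geq\I$. Constraints \eqref{Eq:NetNorm}
and \eqref{Eq:NetBox} then hold automatically. We check the conditions on $\Phi$
through Prop.~\ref{Pr:Comp}.

\subsection{The Printed Node LMI Does Not Give Stability}
Take $N=2$, $\bar M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
$\bar\gamma_{i,1}=\frac12$ and
$\delta_{i,1}=\delta_2=\delta_l=\delta_u=\frac14$. The node data
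$(a,b,c,p)=(\frac12,0,-5,20)$ satisfy \eqref{Eq:Printed}. The matrix
$\X_i=\diag(1,-4)$ satisfies \eqref{Eq:Group}, since
$S_{\X_i}(v,x)-S_{Z_i}(v,x)=\frac12v^2+x^2$. With $Q_i=4$, $R_i=1$ and $p_i=1$,
constraint \eqref{Eq:NetMesh} reads $\frac12<1$. With $\fX=\diag(3\I,-\I)$,
constraint \eqref{Eq:NetPhi} holds because
$$
3|w|^2+3|x|^2-|\bar Mx+w|^2\geq|w|^2+|x|^2 .
$$
Thus all three levels are feasible, and this point is optimal for $\bar J=0$.

However, every $\tilde M$ allowed by \eqref{Eq:Hard} has off-diagonal entries of
at least $\frac34$. For recovery rates equal to $\frac12$, $w=\0$ and
$x\in[0,\frac14]^2$, we get
$$
\dot x_1+\dot x_2\geq\big(\tfrac34\cdot\tfrac34-\tfrac12\big)(x_1+x_2)
=\tfrac1{16}(x_1+x_2).
$$
The origin is therefore unstable for every allowed design.

\subsection{Uniform SMS Can Fail Without the Sign Condition}
Take a chain of $N\geq2$ nodes with $\bar M_{i,i-1}=10$, all other entries zero,
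$\bar\gamma_{i,1}=6$ and $\delta_{i,1}=1$. The data
$(a,b,c,p,\theta)=(\frac12,-1,-2,2,0)$ satisfy \eqref{Eq:NodeLMI}. The matrix
$\X_i=\left[\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right]$ satisfies
\eqref{Eq:Group}, again with difference $\frac12v^2+x^2$. Choosing $Q_i=2$ and
$R_i=\frac1{200}$ gives $\kappa=\mu=1$, $\ell=\frac1{20}$ and $\rho=\frac12$ for
every $N$, so \eqref{Eq:NetMesh} holds. With $x_0\triangleq0$ and
$v_i=10x_{i-1}+w_i$,
$$
S_{\X_i}(v_i,x_i)\leq3v_i^2-\tfrac12x_i^2
\leq600x_{i-1}^2+6w_i^2-\tfrac12x_i^2 .
$$
The weights $p_i=2400^{N-i}$ then give
$S_Z(v,x)\leq6p_1|w|^2-\frac14|x|^2$. Hence \eqref{Eq:NetPhi} holds with
$\fX=\diag(7p_1\I,-\frac15\I)$, and parts 1--3 of Th.~\ref{Th:Main} apply to
each chain.

Now let all recovery rates equal $5$, let $w_1\equiv\eta>0$, and let the other
disturbances vanish. The chain has the equilibrium
$$
x_1^*=\frac{\eta}{5+\eta},\qquad x_i^*=\frac{2x_{i-1}^*}{1+2x_{i-1}^*},
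$$
and $x_N^*\to\frac12$ as $N\to\infty$. Suppose one pair $(\beta,\sigma)$ served
all $N$. Starting at $x^*$ and letting first $t$ and then $N$ tend to infinity
would give $\sigma(\eta)\geq\frac12$ for every $\eta>0$. This is impossible for
$\sigma\in\mathcal{K}_\infty$.

\section{Conclusion}\label{Sec:Conc}
With valid node certificates, the hierarchical design theorem of \cite{WLA2025}
reduces to summing the node inequalities twice and integrating one scalar
inequality. The network LMI gives dissipativity, exponential stability and mesh
stability of each designed network. The mesh constraint serves to remove the
network size from the bound, which it does when the cross blocks of the group
supply rates are symmetric positive semidefinite. It would be useful to know how
much feasibility is gained by using the exact node LMI with cross terms left
free.

\end{document}
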